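# Partial Fourier systems with sparse solutions – exact large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how likely $\ell_1$ minimization is to miss a random sparse vector when the equations are randomly chosen Fourier or Walsh–Hadamard coefficients. For Gaussian systems with $n$ unknowns, this probability is $e^{-\Theta(n)}$ below the phase transition (PT), with a rate that Stojnic found in closed form. Fourier systems share the Gaussian PT, but we prove that their failure probability is $e^{-\Theta(\sqrt n)}$ everywhere below it. When $n$ is a power of two, and for many other $n$, we obtain the exponent exactly, as an explicit minimum over the divisors of $n$. The same formula holds in the sublinear regime of Candès, Romberg and Tao. There we also show that, for Walsh–Hadamard systems, no decoder has a better exponent than $\ell_1$.

**Index Terms: Linear systems of equations; sparse solutions; $\ell_1$ minimization; partial Fourier matrices; large deviations.**

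## 1 Introduction

Consider an under-determined system $y=A\tilde x$ with $m=\alpha n$ equations, where $\tilde x$ has $k=\beta n$ nonzero entries out of $n$. The standard polynomial-time way to look for $\tilde x$ is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y.\tag{1}$$
For Gaussian $A$, (1) has a weak threshold $\beta_w(\alpha)$ [2, 3]. Stojnic [1] went beyond the threshold and characterized the large deviations around it. In particular, for $\beta<\beta_w(\alpha)$ the failure probability $P_{err}$ decays exponentially in $n$, at an explicit rate that vanishes at the threshold.

Compressed sensing began with a different matrix, a random set of rows of the Fourier transform. Candès, Romberg and Tao [4] proved recovery for $k\le cm/\log n$. The failure bounds in that line of work (see also [5, 9]) are powers of $n$, or of the type $e^{-cm/k}$. Donoho and Tanner [6] observed that Fourier and Hadamard matrices follow the Gaussian PT in the linear regime. Chen, Zhang, Ji, Dong and Liu [7] recently proved this for random supports and signs, so $P_{err}\to0$ below the threshold. To our knowledge, even the order of $\log P_{err}$ has not been determined.

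We show that the agreement with the Gaussian case ends at the location of the PT. For example, for real vectors, Walsh–Hadamard rows and every $\beta<\beta_w(\alpha)$,
$$-\log P_{err}=(1+o(1))\min_{d\,\mid\, n}\left(d\log\frac1{1-\alpha}+\frac n{2d}\log\frac1{\beta(2-\beta)}\right).$$
This is of order $\sqrt n$, and its coefficient stays positive up to the threshold. The general statement is Theorem 4.

The event behind the formula is a Dirac comb, the classical obstruction of Donoho and Stark [8] (see also [4, 11]). The sampled frequencies miss a subgroup of order $d$, and the signal is biased on its annihilator. The main work is to show that all other ways of failing, taken together, are no more likely on this scale. It has three steps.

1. We cover the null space by few cells. This uses Maurey's sampling argument at many scales, as in the restricted isometry proofs of [9, 10].
2. We show that within a cell only the large entries of a null vector can cause failure. Splitting a rare event into a localized cause and a typical remainder is familiar from upper tail problems [12].
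3. We optimize over the large entries by means of an uncertainty principle with a gap.

Section 2 recalls the PT results and extends them to very unlikely sampling sets. Section 3 derives the large deviations, and Section 4 discusses consequences.

## 2 Phase transitions

### 2.1 Setup

Let $G$ be an abelian group of order $n\to\infty$, and let $\widehat G$ be its character group, written additively. Put $\hat w(\xi)=\sum_{i\in G}w_i\overline{\xi(i)}$, so that $\|\hat w\|_\infty\le\|w\|_1$ and $\|\hat w\|_2^2=n\|w\|_2^2$. We work over $\mathbb F=\mathbb C$ with any $G$, or over $\mathbb F=\mathbb R$ with $G=\mathbb Z_2^r$ (the Walsh–Hadamard case). A *sign* is an element of $\mathbb F$ of modulus one, and $w_J$ is $w$ set to zero outside $J$.

The sampling set $\Omega\subset\widehat G$ contains each character independently with probability $\alpha$. The equations in (1) prescribe $\hat x$ on $\Omega$. Independently, the pattern $\sigma$ has i.i.d. entries, equal to $0$ with probability $1-\beta$ and to a uniform sign otherwise. Its support is $S$, and $\tilde x_i=\sigma_i|\tilde x_i|$ with arbitrary positive magnitudes on $S$. We write $m=\alpha n$ and $k=\beta n$. Finally, $P_{err}$ is the probability that $\tilde x$ is not the unique solution of (1).

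Set
$$D(w)=\sum_{i\in S}\mathrm{Re}(\bar\sigma_iw_i)+\sum_{i\notin S}|w_i|,\qquad W=\{w\in\mathbb F^G:\ \hat w|_\Omega=0,\ \|w\|_1=1\}.$$
Since $D$ is the directional derivative of the $\ell_1$ norm at $\tilde x$,
$$\{\min_WD<0\}\subset\{\text{failure}\}\subset\{\min_WD\le0\}.\tag{2}$$

The Gaussian threshold $\beta_w(\alpha)$ is the solution $\beta$ of
$$\alpha=\min_{\nu\ge0}\big(\beta(1+\nu^2)+(1-\beta)E(|g|-\nu)_+^2\big),$$
where $g$ is a standard Gaussian in $\mathbb F$ with $E|g|^2=1$. We treat two regimes.

- **Linear regime (L):** $\alpha\in(0,1)$ and $0<\beta<\beta_w(\alpha)$ are fixed.
- **Sparse regime (S):** $\alpha\le\alpha_0<1$, $\ m\ge\log^{20}n$, and $1\le k\le c_0m/\log n$, where $c_0$ is a small absolute constant.

Constants $c,C>0$ and $o(1)$ terms may depend on $(\alpha,\beta)$ in (L) and on $\alpha_0$ in (S). They are uniform in everything else.

For fixed $w$, $D(w)$ has the law of $\sum_i|w_i|Y_i$. Here the $Y_i$ are i.i.d., equal to $1$ with probability $1-\beta$ and to the real part of a uniform sign otherwise. Let $\psi(\lambda)=-\log Ee^{-\lambda Y_1}$, and define
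$$L=\log\frac1{1-\alpha},\qquad I=\max_{\lambda\ge0}\psi(\lambda)=\psi(\lambda_*),\qquad R=\sqrt{nLI}.$$
With $I_0$ the modified Bessel function,
$$I=\tfrac12\log\frac1{\beta(2-\beta)}\ \ (\mathbb F=\mathbb R),\qquad I=-\log\min_{\lambda\ge0}\big((1-\beta)e^{-\lambda}+\beta I_0(\lambda)\big)\ \ (\mathbb F=\mathbb C).$$
The bounds $c_\eta e^{(1-\eta)\lambda}\le I_0(\lambda)\le\cosh\lambda$ show that $I\sim\frac12\log(1/\beta)$ as $\beta\to0$ over both fields. They also give, in both regimes,
$$I\asymp\log(3/\beta),\qquad\lambda_*\le CI,\qquad nL\asymp m,\qquad c\sqrt m\le R\le C\sqrt{m\log n}.\tag{3}$$

### 2.2 Known results

The first result is used only in (L), and the second only in (S).

**Theorem 1** ([7]). *Let $A$ be an $M\times n$ matrix over $\mathbb F$ of full row rank, with $M/n\to\alpha\in(0,1)$. Suppose that the projection $\Pi$ onto its row space satisfies*
$$\max_j\|(\Pi-\tfrac Mn\mathrm{Id})e_j\|_4=O(n^{-1/4}).$$
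*Take a uniform support of size $k$, with $k/n\to\beta\in(0,\beta_w(\alpha))$, and independent uniform signs. Then, with probability tending to one, (1) recovers every vector with this pattern.*

**Theorem 2** ([5]). *Let $\Gamma$ be an $n\times n$ Hermitian matrix with zero diagonal. Let $S$ contain each index independently with probability $\beta$, and let $p=2\log n$. Then*
$$(E\|\Gamma_{SS}\|^p)^{1/p}\le C\big(p\max_{i,j}|\Gamma_{ij}|+\sqrt{\beta p}\,\max_j\|\Gamma e_j\|_2+\beta\|\Gamma\|\big).$$

We also need two standard inequalities. Let $Z=\sup_w\sum_ih_i(X_i,w)$, where the $X_i$ are independent and $h_i(\cdot,w)$ takes values in an interval of length $b_i(w)$. By [13, Theorem 6.7],
$$P(Z>EZ+y)\le\exp\Big(-\frac{y^2}{2\sup_w\sum_ib_i(w)^2}\Big).\tag{4}$$

Next, let $\delta_i$ be independent Bernoulli variables, and let $\tau_i$ be independent uniform signs. For $w$ ranging over any bounded set, and for either choice of $\pm$,
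$$E\sup_w\ \pm\sum_i(\delta_i-E\delta_i)|w_i|\le6\,E\sup_w\sum_i\delta_i\mathrm{Re}(\bar\tau_iw_i).\tag{5}$$
Indeed, symmetrization costs a factor $2$, and the vector contraction inequality [14] costs $\sqrt2$. Over $\mathbb C$, Jensen's inequality given the quadrants of the $\tau_i$ replaces pairs of Rademacher variables by the $\tau_i$, at a cost of $\pi/2$.

### 2.3 Success for unlikely sampling sets

Sampling sets of probability $e^{-\Theta(R)}$ will dominate $P_{err}$. We therefore need to know that even these sets recover a typical signal, with room to spare.

**Lemma 1.** *There are $\delta>0$ and a family $\mathcal G$ with $P(\Omega\notin\mathcal G)\le e^{-3R}$ such that, for large $n$ and uniformly in $\Omega\in\mathcal G$,*
$$\text{(a)}\ \ P_\sigma(\min_WD<0)=o(1),\qquad\qquad\text{(b)}\ \ E_\sigma\min_WD\ge\delta.$$

*Proof.* The columns of $\Pi-\alpha\,\mathrm{Id}$ are the translates of $\pi=\frac1n\sum_\xi(1_\Omega(\xi)-\alpha)\xi$.

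*Regime (L).* We have $E\|\pi\|_4^4\le C/n$. Write $\|\pi\|_4$ as a supremum over $\|b\|_{4/3}\le1$, and note that $\sum_\xi|\hat b(\xi)/n|^2\le1/n$. Since $R=O(\sqrt n)$, (4) gives a constant $K$ for which
$$\mathcal G=\{\|\pi\|_4\le Kn^{-1/4}\}$$
has the required probability. On $\mathcal G$ we also have $|\Omega|/n-\alpha=\pi_0=O(n^{-1/4})$. Theorem 1, applied conditionally on $|S|$ along a worst sequence of sets in $\mathcal G$, proves (a). It does so for every density below $\beta_w(\alpha)$.

For (b), fix $\beta_1\in(\beta,\beta_w(\alpha))$. Fill each zero of $\sigma$ independently, with probability $q_1=(\beta_1-\beta)/(1-\beta)$, by a uniform sign. This gives a pattern $\sigma^1$ of density $\beta_1$, with support $S_1$ and derivative $D^1$. By (a), $p=P(\min_WD^1<0)=o(1)$.

Let $w^*$ minimize $D$ on $W$, and put $\kappa=ED(w^*)$. Averaging over the filling gives
$$-p\le ED^1(w^*)=\kappa-q_1E\|w^*_{S^c}\|_1.$$
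Hence, for any $y>2(\kappa+p)/q_1$, we have $\|w^*_{S^c}\|_1\le y$ with probability at least $1/2$.

Let $W_y=\{w\in W:\|w_{S_1^c}\|_1\le y\}\cup\{0\}$. Given $S_1$, the set $S_1\setminus S$ is a Bernoulli subset of density $q_2=1-\beta/\beta_1$. Apply (5) conditionally on $S_1$, and enlarge its right-hand sum to all of $S_1$ by Jensen's inequality. This gives
$$\frac{q_2(1-y)-y}2\le E\sup_{W_y}\big(q_2\|w_{S_1}\|_1-\|w_{S_1\setminus S}\|_1\big)\le6E\sup_{W_y}\sum_{i\in S_1}\mathrm{Re}(\bar\sigma^1_iw_i)\le6(y+p).$$
The last step uses $D^1(-w)\ge0$, which holds on $W$ outside an event of probability $p$. Thus $q_2\le14y+12p$, and so $\kappa\ge q_1q_2/28-o(1)$.

*Regime (S).* Let $\mathcal G=\{n\|\pi\|_\infty\le C\sqrt{mR}\}$. Bernstein's inequality and a union bound give the required probability. On $\mathcal G$ we have $|\Omega|\sim m$. The matrix $\Gamma=\frac n{|\Omega|}\Pi-\mathrm{Id}$ has zero diagonal, and
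$$\max|\Gamma_{ij}|\le C\log^{-4}n,\qquad\|\Gamma e_j\|_2^2\le2/\alpha,\qquad\|\Gamma\|\le2/\alpha.$$
Recall that $\beta/\alpha\le c_0/\log n$. By Theorem 2 and Bernstein's inequality, with probability $1-o(1)$,
$$\|\Gamma_{SS}\|\le\tfrac12,\qquad\max_i\sum_{j\in S}|\Gamma_{ij}|^2\le\frac{5c_0}{\log n}.$$

As in [5], consider $z=(\mathrm{Id}+\Gamma)_{\cdot,S}(\mathrm{Id}+\Gamma_{SS})^{-1}\sigma_S$. It is orthogonal to $W$ and equals $\sigma$ on $S$. For small $c_0$, Hoeffding's inequality for the signs gives $\|z_{S^c}\|_\infty\le1/20$ with probability $1-o(1)$. On this event,
$$\Big|\sum_{i\in S}\mathrm{Re}(\bar\sigma_iw_i)\Big|\le\tfrac1{20}\|w_{S^c}\|_1\qquad(w\in W),$$
which proves (a). By (5), $E\sup_W\|w_S\|_1\le\beta+6/20+o(1)$. Hence $E\min_WD\ge13/20-o(1)$. ∎

## 3 Large deviations

The candidate for the exponent is
$$\mathcal E=\min_{d\,\mid\, n}\Big(dL+\frac nd\,I\Big)\ \ge\ 2R.\tag{6}$$

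### 3.1 Lower bound

We begin with a construction that works in every group. Write $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$, and let $1\le t\le n$. Choose $j$ with $n_1\cdots n_{j-1}\le t\le n_1\cdots n_j$, and put $N=\lfloor t/(n_1\cdots n_{j-1})\rfloor$. Let $w$ be the tensor product of

- a point mass on the first $j-1$ factors,
- the Fejér kernel $|\sum_{0\le h<N}e^{2\pi\mathrm ihx/n_j}|^2$ on the $j$th factor, and
- a constant on the remaining factors.

Then $|\mathrm{supp}\,\hat w|\le2t$. The Fejér kernel has mass $n_jN$, and it is at most $n_j^2/(4x^2)$ for $|x|\le n_j/2$. So nine tenths of the mass of $w$ lies on at most $Cn/t$ points. If $Y_i\le-1/2$ at all these points, then $D(w)<0$. Hence
$$P(D(w)<0)\ge(\beta/3)^{Cn/t}.\tag{7}$$
The set $\Omega$ misses $\mathrm{supp}\,\hat w$ with probability at least $e^{-2tL}$. Taking $t=\lceil R/L\rceil$ and using (2) and (3), we get $P_{err}\ge e^{-CR}$.

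Suppose now that $\mathcal E\le CR$. Let $d$ attain (6), and put $s=n/d$. Then $s\ge cm/R\to\infty$. The group $G$ has a subgroup $V$ of order $s$, and $\widehat{1_V}$ is supported on $d$ characters. Therefore
$$P_{err}\ge e^{-dL}\,P(Y_1+\dots+Y_s<0).$$

In (L), the last probability is $e^{-(1+o(1))sI}$ by Cramér's theorem. In (S), fix a small $\eta>0$ and require $Y_i\le-1+\eta$ for the first $\lceil(\frac12+\eta)s\rceil$ indices. This makes the sum negative, and it has probability at least $(c_\eta\beta)^{(1/2+\eta)s+1}$. Since $I\sim\frac12\log(1/\beta)$ and $\eta$ is arbitrary, we reach the same lower bound. In both regimes,
$$-\log P_{err}\le(1+o(1))\min\{\mathcal E,CR\}.\tag{8}$$

### 3.2 Upper bound: covering the null space

For every $\varepsilon\in(0,1]$ there is a deterministic family $\mathcal N_\varepsilon$ of functions on $\widehat G$, with
$$\log|\mathcal N_\varepsilon|\le C\varepsilon^{-2}\log^2n,$$
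such that each $w$ with $\|w\|_1\le1$ satisfies $\|\hat w-f\|_\infty\le\varepsilon$ for some $f\in\mathcal N_\varepsilon$. This is Maurey's argument. The vector $w$ is a convex combination of the $4n$ vectors $\pm\sqrt2e_j$, $\pm\mathrm i\sqrt2e_j$. By Hoeffding's inequality, an average of $\lceil C\varepsilon^{-2}\log n\rceil$ samples from this combination has a suitable transform with positive probability.

For $f\in\mathcal N_\varepsilon$, put $T_f=\{|f|>\varepsilon\}$. If $f$ approximates some $w\in W$, then
$$T_f\cap\Omega=\emptyset,\qquad|\hat w|\le2\varepsilon\ \text{ outside }T_f.\tag{9}$$
The first of these events has probability $e^{-L|T_f|}$.

Call $\Omega$ *$Q$-regular* if, for every $j\ge0$ and every $f\in\mathcal N_{2^{-j}}$ with $T_f\cap\Omega=\emptyset$,
$$L|T_f|\le\log|\mathcal N_{2^{-j}}|+j+Q.$$
By a union bound, this fails with probability at most $2e^{-Q}$. For regular $\Omega$, $w\in W$ and $0<y\le1$, (9) gives
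$$\#\{|\hat w|>y\}\le C(y^{-2}\log^2n+Q)/L.$$
We integrate over the level, using the trivial bound $n$ at levels below $1/n$, and obtain
$$\frac1n\sum_\xi\min(|\hat w(\xi)|,y)^2\le\frac{C(\log^3n+Qy^2)}m.\tag{10}$$

Now take $Q=3R$, and fix a dyadic $\varepsilon_1$ with $\varepsilon_1^2\asymp(\log^3n)/R$. Then $\varepsilon_1=o(1)$ and $\log|\mathcal N_{\varepsilon_1}|=o(R)$. The *cells*
$$W_f=\{w\in W:\|\hat w-f\|_\infty\le\varepsilon_1\},\qquad f\in\mathcal N_{\varepsilon_1},$$
cover $W$. So (2) and (9) give
$$P_{err}\le3e^{-3R}+e^{o(R)}\max_{f,\Omega}\ e^{-L|T_f|}\,P_\sigma\big(\min_{W_f}D\le0\big).\tag{11}$$
The maximum runs over $f\in\mathcal N_{\varepsilon_1}$ and over $3R$-regular $\Omega\in\mathcal G$ with $W_f\ne\emptyset$.

The cells are small in $\ell_2$. For $w,v\in W_f$ we have $|\hat w-\hat v|\le\min(|\hat w|,2\varepsilon_1)+\min(|\hat v|,2\varepsilon_1)$. Thus (9) and (10) give
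$$\|w-v\|_2\le\rho,\qquad n^{-1/2}\|\hat v\,1_{T_f^c}\|_2\le\rho,\qquad\text{where }\rho^2=\frac{C\log^4n}m.\tag{12}$$

### 3.3 A detailed analysis of one cell

Fix $f$ and $\Omega$ as in (11), and fix $v\in W_f$. Only $\sigma$ is random in this subsection. Put
$$\theta=m^{-3/4},\qquad J=\{i:|v_i|>\theta\},\qquad a=\|v_J\|_1.$$
Then $|J|\le1/\theta$, $\|v_{J^c}\|_2^2\le\theta$, and $\rho^2/\theta\le C/\log n$. By (12), every $w\in W_f$ satisfies
$$\|w_J-v_J\|_1\le\rho/\sqrt\theta=o(1),\qquad\|w_{J^c}\|_2\le2\sqrt\theta.\tag{13}$$

#### 3.3.1 The small entries

Let $B=\min_{w\in W_f}D(w_{J^c})$. We claim that
$$EB\ge\max(0,\delta-a)-o(1).\tag{14}$$
The bound $EB\ge\delta-a-o(1)$ follows from Lemma 1(b), because $D(w_{J^c})\ge D(w)-\|w_J\|_1$.

For the other bound, note that $D$ is the support function of $\{z:z_S=\sigma_S,\ \|z\|_\infty\le1\}$. When $\min_WD\ge0$, separation shows that this set contains a vector orthogonal to $W$. Let $z(\sigma)$ be the one of least Euclidean norm, and let $z(\sigma)=0$ when $\min_WD<0$. Then $z(-\sigma)=-z(\sigma)$, so $Ez=0$. When $\min_WD\ge0$, every $w\in W_f$ satisfies
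$$D(w_{J^c})\ge\mathrm{Re}\langle z,w_{J^c}\rangle=-\mathrm{Re}\langle z,w_J\rangle\ge-\mathrm{Re}\langle z,v_J\rangle-o(1).$$
The vector $v_J$ does not depend on $\sigma$, so the last inner product has mean zero. On the remaining event $B\ge-1$, and that event has probability $o(1)$ by Lemma 1(a). This proves (14).

By (4) applied to $-B$, together with (13),
$$P\Big(B<EB-\frac1{\log n}\Big)\le\exp\Big(-\frac{m^{3/4}}{32\log^2n}\Big)\le e^{-3R}.$$
Outside this event, $\min_{W_f}D\le0$ implies
$$D(v_J)\le-\max(0,\delta-a)+o(1).$$
Since $D(v_J)\ge-a$, this is impossible for large $n$ if $a<\delta/3$. We may therefore assume $a\ge\delta/3$, and it remains to bound $P(D(v_J)\le o(1))$.

#### 3.3.2 The large entries

Let $T=T_f\cup\{|\widehat{v_{J^c}}|>1/\log n\}$ and $t=|T|$. By Parseval's identity,
$$L\,|T\setminus T_f|\le Ln\theta\log^2n=o(R).\tag{15}$$
The vector $u=v_J/a$ has $\|u\|_1=1$, and $|\hat u|\le(2\varepsilon_1+1/\log n)/a=o(1)$ outside $T$. Define
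$$\Lambda=\max_{i\in G}\Big|\sum_{\xi\in T}\hat u(\xi)\xi(i)\Big|,\qquad M=\max\Big(\frac{a\Lambda}n,\ m^{-5/8}\Big).\tag{16}$$

The projection of $v_J$ onto the frequencies in $T$ has entries of modulus at most $M$. By (12), its $\ell_2$ distance from $v_J$ is at most $\rho+\sqrt\theta$. At most $1/M$ entries of $v_J$ exceed $M$ in modulus, so
$$\sum_{i\in J}(|v_i|-M)_+\le\frac{\rho+\sqrt\theta}{\sqrt M}=o(1).$$
We may thus replace $|v_i|$ by $b_i=\min(|v_i|,M)$ in $D(v_J)$, with an error $o(1)$.

Concavity gives $\psi(\lambda_*y)\ge yI$ for $y\in[0,1]$. The Chernoff bound with parameter $\lambda_*/M$ then yields
$$P\Big(\sum_{i\in J}b_iY_i\le o(1)\Big)\le\exp\Big(\frac{o(1)\lambda_*-I\sum_{i\in J}b_i}M\Big)=\exp\Big(-(1-o(1))\frac{aI}M\Big).$$
Here we used $\lambda_*\le CI$ and $a\ge\delta/3$. If $M=m^{-5/8}$, the right side is at most $e^{-3R}$. Otherwise $a/M=n/\Lambda$. Together with (15), this gives
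$$e^{-L|T_f|}P_\sigma\big(\min_{W_f}D\le0\big)\le2e^{-3R}+\exp\Big(-(1-o(1))\Big(tL+\frac n\Lambda I\Big)+o(R)\Big).\tag{17}$$

### 3.4 An uncertainty principle with a gap

The trivial bound $\Lambda\le t$ is the $\ell_1$ form of the Donoho–Stark principle [8]. It already gives $P_{err}\le e^{-(2-o(1))R}$. To obtain the exact exponent, we show that $\Lambda$ can come close to $t$ only when a coset does essentially as well. Related results are Meshulam's inequality for exact supports [15], in which the divisors of $n$ also appear, and Fournier's theorem on near equality in Young's inequality [16].

**Theorem 3.** *Let $\|u\|_1=1$, and suppose that $|\hat u|\le\varepsilon\le1/100$ outside a set $T$ of size $t$. Let $\Lambda$ be as in (16). Then either $\Lambda\le\frac89t$, or $T$ contains a coset of size $d$ with $\Lambda\le(1+\varepsilon)d$.*

*Proof.* Assume $\Lambda>\frac89t$. After translating $u$ and multiplying it by a phase, $F=\hat u$ satisfies $\sum_TF=\Lambda$.

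*Step 1: $T$ contains a coset with more than $t/2$ elements.* Suppose it does not. In $L^2$ of the probability measure $|u|$, the characters and $e=u/|u|$ are unit vectors, and $F(\xi)=\langle e,\xi\rangle$. The number $\phi(h)=|\langle\xi,\xi+h\rangle|$ does not depend on $\xi$. It is even in $h$, and $\phi(0)=1$. Decomposing $\xi$ along $\xi+h$ gives
$$|F(\xi)|\le|F(\xi+h)|+\sqrt{1-\phi(h)^2}.\tag{18}$$

Let $c_1\ge c_2\ge\dots$ be the values of $\phi$ in decreasing order. The vector $t^{-1}\sum_{\xi\in T}\xi$ has norm at least $\Lambda/t$, so
$$\frac{c_1+\dots+c_t}t\ge\frac1{t^2}\sum_{\xi,\eta\in T}\phi(\xi-\eta)>\frac{64}{81}.\tag{19}$$

For an integer $j\in(t/2,t]$, put
$$X=\Big\{\xi\in T:|F(\xi)|>\sqrt{1-c_j^2}+\varepsilon\Big\},\qquad Z=\{\phi\ge c_j\}.$$
Then $|Z|\ge j$, and $X+Z\subset T$ by (18). We claim that $|T\setminus X|\ge2j/3$. This is clear if $X$ is empty. Otherwise let $K$ be the stabilizer of $X+Z$. Kneser's theorem [17, Theorem 5.5] says that
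$$|X+Z|\ge|X+K|+|Z+K|-|K|.$$
The set $Z+K$ is symmetric and contains $0$. If it consisted of one or two $K$-cosets, it would be a subgroup. Then $X+Z=X+Z+K$ would contain a coset of size at least $j>t/2$, which we excluded. So $|Z+K|\ge3|K|$, and $t\ge|X|+2j/3$ as claimed.

Let $\gamma(c)=1-\sqrt{1-c^2}$, an increasing convex function. For $y\in(0,1]$, let $\Delta(y)$ be the $\lceil yt\rceil$th largest value of $1-|F|$ on $T$. The claim gives
$$\Delta(2y/3)\ge\gamma(c_{\lceil yt\rceil})-\varepsilon\qquad(\tfrac12<y\le1).$$
By (19), the mean of $c_{\lceil yt\rceil}$ over this range exceeds $47/81$. Also $\gamma(47/81)>5/27$. Jensen's inequality now yields
$$\frac19>1-\frac\Lambda t\ge\int_0^1\Delta\ge2\int_{1/3}^{2/3}\Delta\ge\frac23\Big(\frac5{27}-\varepsilon\Big)>\frac19,$$
a contradiction.

*Step 2: the rest of $T$ does not help.* Let $T$ contain a coset of a subgroup $H$ of order $d>t/2$. Let $V\subset G$ be the annihilator of $H$, and put $p=\|u_{V^c}\|_1$.

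The function $F_0=\widehat{u_V}$ is the average of $F$ over $H$-cosets. It satisfies $|F_0|\le1-p$ and $|F-F_0|\le p$. Every other $H$-coset has a point outside $T$, because $t<2d$. On such a coset $|F_0|\le p+\varepsilon$, and hence $|F|\le2p+\varepsilon$. Therefore
$$\Lambda\le(1-p)d+(t-d)\min(1,2p+\varepsilon).$$
If $t\le3d/2$, this is at most $(1+\varepsilon)d$. If $t>3d/2$, it gives
$$t-\Lambda\ge pd+(t-d)(1-2p-\varepsilon)_+\ge(1-\varepsilon)t/4,$$
which contradicts $\Lambda>\frac89t$. ∎

### 3.5 The error exponent

We apply Theorem 3 to the exponent in (17). The first alternative gives
$$tL+\frac n\Lambda I\ge tL+\frac{9nI}{8t}\ge\frac3{\sqrt2}R.$$
In the second alternative, $d$ divides $n$ and $d\le t$, so
$$tL+\frac n\Lambda I\ge(1-o(1))\Big(dL+\frac ndI\Big)\ge(1-o(1))\mathcal E.$$
The following theorem collects what has been obtained.

**Theorem 4** (Large deviations of $\ell_1$ for partial Fourier systems). *In regimes (L) and (S), for every sequence of groups as in Section 2.1,*
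$$(1-o(1))\min\Big\{\mathcal E,\frac3{\sqrt2}R\Big\}\le-\log P_{err}\le(1+o(1))\min\{\mathcal E,CR\}.$$
*In particular, $-\log P_{err}\asymp R$ for every $n$. If $n$ has a divisor within a factor $\sqrt2$ of $d_*=\sqrt{nI/L}$, then*
$$\boxed{\ -\log P_{err}=(1+o(1))\min_{d\,\mid\, n}\Big(d\log\frac1{1-\alpha}+\frac nd\,I\Big).\ }\tag{20}$$
*The divisor condition holds whenever consecutive divisors of $n$ have ratio at most two, and in particular when $n$ is a power of two.*

*Proof.* The left inequality follows from (11), (17) and the two bounds just displayed. The right inequality is (8). For (20), note that $dL+nI/d=R(d/d_*+d_*/d)$. This is at most $3R/\sqrt2$ when $d/d_*\in[2^{-1/2},2^{1/2}]$. The last assertion holds because $1\le d_*\le n$ for large $n$. ∎

Theorem 4 also holds when $\Omega$ and $S$ are uniform sets of exactly $m$ and $k$ elements, provided $k/R\to\infty$. This is automatic in (L). For the upper bound on $P_{err}$, conditioning on the two sizes costs only a polynomial factor. For the lower bound, the event $\{\min_WD<0\}$ is monotone in $\Omega$ and in the pattern. We may therefore apply Section 3.1 at densities $(1+\eta)\alpha$ and $(1-\eta)\beta$, with an additive error $2e^{-c\eta^2k}$, and let $\eta\to0$.

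## 4 Consequences of the large deviations characterization

### 4.1 Explicit values

For $n=2^r$, formula (20) reads
$$-\log P_{err}\sim2R\cosh\big(\log2\cdot\mathrm{dist}(\log_2d_*,\mathbb Z)\big).$$
The last factor oscillates between $1$ and $3/\sqrt8\approx1.061$. In (S) with $m=o(n)$, we have $2R\sim\sqrt{2m\log(n/k)}$.

As an example in (L), take $\alpha=0.6$ and $\beta=0.19284$. The Gaussian exponent tabulated in [1] is about $0.0190\,n$. For Walsh–Hadamard systems, it is about $1.443\sqrt n$ when $r$ is even and $1.393\sqrt n$ when $r$ is odd.

### 4.2 Other decoders

**Theorem 5.** *Let $G=\mathbb Z_2^r$, $\mathbb F=\mathbb R$ and $\tilde x=\sigma$. In regime (S), every decoder fails with probability at least $e^{-(1+o(1))\mathcal E}$, so $\ell_1$ has the optimal exponent. In regime (L), every decoder fails with probability at least $e^{-C\sqrt n}$.*

*Proof.* Take $d$, $s$ and $V$ as in Section 3.1. Suppose that $\sigma$ equals $1$ on half of $V$ and $0$ on the other half. Then $\sigma-1_V$ is an equally likely pattern. If $\Omega$ misses the annihilator of $V$, the two patterns give the same equations. These pairs are disjoint, so any decoder errs with probability at least
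$$e^{-dL}\binom s{s/2}\Big(\frac{\beta(1-\beta)}2\Big)^{s/2}\ge\frac{e^{-dL}\,(2\beta(1-\beta))^{s/2}}{s+1}.$$
In (L), both $d$ and $s$ are $O(\sqrt n)$. In (S), $-\frac12\log(2\beta(1-\beta))\sim I$. ∎

### 4.3 Rare and typical sampling sets

The next theorem shows that the failures counted in (20) come from rare sampling sets that almost miss a coset. A typical sampling set is much more reliable, although it does not reach the Gaussian order $n$.

**Theorem 6.** *Assume regime (L).*

1. *Fix $\eta>0$, and suppose that $\mathcal E\le(3/\sqrt2-\eta)R$. Conditionally on failure, with probability tending to one there is a coset $U\subset\widehat G$ of size $d$ such that $|\Omega\cap U|\le\eta d$ and $dL+nI/d\le(1+\eta)\mathcal E$.*
2. *With probability tending to one over $\Omega$,*
$$e^{-Cn/\log n}\le P(\text{failure}\mid\Omega)\le e^{-cn/\log^3n}.$$

*Proof.* For part 1, restrict (11) to sets $\Omega$ that have no such coset. A coset $U\subset T$ supplied by Theorem 3 has $|\Omega\cap U|=o(\sqrt n)$, by (9) and (15). If its size satisfied $dL+nI/d\le(1+\eta)\mathcal E$, we would have $d\ge c\sqrt n$, and $U$ would be of the excluded kind. The restricted exponent is therefore at least $\min\{3R/\sqrt2,(1+\eta)\mathcal E\}-o(R)$. This exceeds $\mathcal E$ by a positive multiple of $R$, and (8) completes the proof.

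For part 2, with probability tending to one $\Omega$ belongs to $\mathcal G$ and is $(\log n)$-regular. Then (10) with $y=1$ gives $\|w\|_2^2\le C(\log^3n)/n$ on $W$. The upper bound follows from Lemma 1(b) and (4).

For the lower bound, take the vector $w$ of (7) with $t=\lceil(\log n)/(4L)\rceil$. Its spectrum has at least $n/(4t^2)$ disjoint translates, and $\Omega$ misses each with probability at least $cn^{-1/2}$. So, with probability tending to one, $w$ multiplied by some character is a null vector. This multiplication does not change the law of $D(w)$, and (7) applies. ∎

## 5 Conclusion

Fourier and Gaussian systems have the same $\ell_1$ phase transition, but their large deviations differ. Below the threshold, the Fourier error exponent has order $\sqrt n$ and depends on the divisors of $n$. For all lengths $2^r$ it is exactly the cost of a Dirac comb. The same formula holds for sublinear sparsity, where it is optimal among all decoders for Walsh–Hadamard systems.

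Two questions remain open here. When $n$ has no divisor near $d_*$, for instance when $n$ is prime, Theorem 4 gives the order of the exponent and shows that it is at least about six percent above $2R$, but it does not give the constant. We have also not treated the probability of success above the threshold.
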